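# Rough Volterra Equations with Prescribed Marginals: Type II Fake Stationarity through Path-Dependent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Volterra process is fake stationary of type I if its mean and variance are constant, and of type II if its whole marginal law is constant. The type II regimes exhibited so far for rough kernels are Gaussian, so they cannot model a variance. We show that this restriction disappears when the volatility may depend on the path. Fix a singular completely monotone kernel satisfying the usual Hölder condition, a positive mean-reversion rate, and a continuous positive density with finite mean on an open convex subset of $\mathbb R^d$. We construct a continuous, Brownian-driven solution of the Volterra equation with affine drift that has exactly this density at every time $t\ge0$. In dimension one and on a finite horizon, we also realize time-dependent positive densities that satisfy a fractional Dupire condition and a tail bound. The common kernel cannot be dispensed with: mean-reverting coordinates with different Hurst indices and a constant covariance matrix are uncorrelated.

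## 1 Introduction

A variance model should behave in the same way at short and long horizons. In the Heston model, this is achieved by starting the variance from its invariant Gamma law [LMP22]. In a rough model, the variance solves an equation of the form

$$X_t=X_0+\int_0^tK(t-s)\,\lambda(m-X_s)\,ds+\int_0^tK(t-s)\,\sigma_s\,dW_s \tag{1.1}$$

with a singular kernel $K$, and the recipe fails. Pagès [P24] proved that, for $\sigma_s=\sigma(X_s)$, a non-degenerate square integrable stationary solution forces $K$ to be constant. Stationary Volterra square-root processes exist [FJ24], but they arise as long-time limits and do not solve (1.1).

Pagès therefore proposed two weaker notions: constant mean and variance (type I), and constant marginal law (type II). Type I is obtained with $\sigma_s=\varsigma(s)\sigma(X_s)$, for a deterministic *stabilizer* $\varsigma$. This theory is developed in [GP25, GP26, GPR25, GPR26], and Gnabeyeu [G26], the starting point of this paper, solves Merton's problem in the resulting multivariate Heston model. Type II is the property that the stationary Heston model actually has. In all these works, the only type II regimes exhibited for non-constant kernels are Gaussian.

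Behind type II lies a more basic question: which marginals can a rough Volterra equation have? For $K\equiv1$, this is the subject of the theorems of Strassen [S65] and Kellerer [K72], of Dupire's formula [D94], and of the construction of diffusions with a given invariant law [BSS05]. The last two read the volatility off the Fokker–Planck equation. No such closed equation is available for the marginals of (1.1).

**Main contributions.** Let $K$ be singular, completely monotone, and satisfy Assumption 2.1.

1. For $\lambda>0$, every continuous positive density with mean $m$ on an open convex subset of $\mathbb R^d$ is the marginal of a type II regime on $[0,\infty)$ (Theorem 3.1). This covers all Gamma laws and all non-degenerate multivariate lognormal laws.
2. For $d=1$ and a finite horizon, continuous positive densities with constant mean are realized by (1.1) if they satisfy a fractional Dupire condition and a tail bound (Theorem 3.2). When $\lambda=0$, the classical Dupire condition implies the fractional one for every such kernel (Corollary 3.3).
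3. We determine the second-order structure of these regimes and give two obstructions. A scalar type II law must have connected support, and different Hurst indices force zero correlation (Proposition 3.4).

The volatility we construct depends on the path, and its bound is random. The solution is a countable mixture of bounded solutions. We do not claim that it is unique, affine or ergodic, or that $\sigma_t$ can be taken of the form $\sigma(t,X_t)$.

**Organization of the work.** Section 2 presents the framework, Section 3 the results, and Section 4 examples, including Merton's problem. The main proofs are in Section 5. Two auxiliary lemmas are proved in Appendix A.

**Notations.**

- $f*g$ is the convolution on $\mathbb R_+$, $f\star g$ is the convolution on $\mathbb R^d$, and $\langle p,\varphi\rangle$ is the integral of $\varphi$ against $p$.
- BUC means bounded and uniformly continuous.
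- $t_r:=(t-r)^+$ for $r\in(0,\infty]$.
- $\mathcal C$ is the set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. It is compact and metrizable for locally uniform convergence.
- $\mathrm{Lip}_J\varphi$ is the Lipschitz constant of $\varphi$ on $J$, and $[\varphi]_J$ is the infimum of $\mathrm{Lip}_J(\varphi-l)$ over linear functions $l$.

## 2 Preliminaries: rough Volterra equations with affine drift

**Assumption 2.1.** The scalar kernel $K$ is completely monotone on $(0,\infty)$, $K(0+)=\infty$, and $\int_0^hK^2=O(h^{2H})$ as $h\to0$, for some $H\in(0,\frac12)$.

This assumption is in force throughout, and $\lambda\ge0$. It covers $K(t)=t^{H-1/2}e^{-\beta t}/\Gamma(H+\frac12)$ with $\beta\ge0$. Set $k(t)=\int_0^tK$ and $\bar k=k\wedge1$.

By [GLS90, Theorems 5.5.4 and 5.3.1], there are locally integrable, completely monotone functions $L$ and $K_\lambda$ such that

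$$K*L=1,\qquad K_\lambda+\lambda K*K_\lambda=K .$$

We have $0<K_\lambda\le K$, and Laplace transforms give $\lambda\int_0^\infty K_\lambda\le1$. Hence $R(t):=1-\lambda\int_0^tK_\lambda$ is positive and non-increasing, and it satisfies $R=1-\lambda K*R$. Since $K_\lambda$ is non-increasing,

$$\int_0^\infty\big(K_\lambda(s)-K_\lambda(s+h)\big)^2ds\le\int_0^hK_\lambda^2=O(h^{2H}). \tag{2.1}$$

### 2.1 Solutions and fake stationary regimes

**Definition 2.2.** A *solution* consists of a filtered probability space, a $d$-dimensional Brownian motion $W$, a progressive matrix process $\sigma$, and a continuous adapted process $X$ satisfying (1.1). We require $\sup_{s\le t}\mathbb E[|\sigma_s|^2\mid\mathcal F_0]<\infty$ a.s. for every $t$. A solution is:

- *of type II* if $X_t$ has the law of $X_0$ for every $t$;
- *tame* if $X$ and $\sigma$ are bounded by a constant;
- *conditionally tame in $O$* if there is a countable $\mathcal F_0$-measurable partition such that, on each cell, $\sigma$ is bounded by a constant and $X$ stays in a fixed compact subset of $O$.

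Put $M=\int\sigma\,dW$. By the stochastic Fubini theorem (see [ALP19, Section 2]), (1.1) is equivalent to each of the identities

$$X_t-m=R(t)(X_0-m)+\int_0^tK_\lambda(t-s)\,dM_s,\qquad M=L*(X-X_0)+\lambda\int_0^\cdot(X_s-m)\,ds. \tag{2.2}$$

A continuous local martingale $M$ with $M_0=0$ and $d\langle M\rangle_t=c_t\,dt$ equals $\int c^{1/2}dW$ on an extension of the space. It is therefore enough to construct $X$ and $M$. The second identity in (2.2) shows that $\sigma_t=c_t^{1/2}$ can be chosen as a Borel function of $(t,(X_s)_{s\le t})$. Conditionally tame solutions are locally Hölder of every order less than $H$, by [ALP19, Lemma 2.4].

We use the following existence theorem.

**Theorem 2.3** ([ALP19]; Theorem 3.5 and Example 3.6 in the arXiv version of November 2017). *Let $\mathbf K$ be diagonal, with nonzero completely monotone entries $K_i$. Suppose that, for some $c>0$ and every $T$, both $\int_0^hK_i^2$ and $\int_0^T(K_i(s+h)-K_i(s))^2ds$ are $O(h^c)$. Let $b,\Sigma$ be continuous with linear growth. Suppose that $x_i=0$ implies that $b_i(x)\ge0$ and that the $i$-th row of $\Sigma(x)$ vanishes. Then, for every $x\in\mathbb R_+^n$, the equation $P=x+\mathbf K*(b(P)dt+\Sigma(P)dW)$ has a continuous $\mathbb R^n_+$-valued weak solution on $[0,\infty)$.*

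Time-dependent coefficients are covered by adding a coordinate with kernel $1$, drift $1$ and no noise.

### 2.2 The derivative associated with the kernel

We write $Du=g$ if $u=u(0)+K*g$ with $g$ bounded and measurable. This determines $g$ almost everywhere. For the fractional kernel, $D$ is the Caputo derivative of order $H+\frac12$. Note that $DR=-\lambda R$.

Let $\pi$ be the measure on $(0,\infty]$ defined by $\pi((r,\infty])=L(r)$, and set

$$\omega(t,s)=(|t-s|\wedge1)+|R(t)-R(s)|.$$

**Lemma 2.4.** *The functions $r\wedge1$ and $\bar k(r)^2$ are $\pi$-integrable. Moreover:*

*(a) If $Du=g$, then $|u(t)-u(t_r)|\le2\|g\|_\infty k(r)$ and $D[u((\cdot-\tau)^+)](t)=\mathbf 1_{t>\tau}\,g(t-\tau)$.*

*(b) If $|u(t)-u(s)|\le c\,\omega(t,s)$, then $Du(t)=\int(u(t)-u(t_r))\,\pi(dr)$. This version is continuous on $t>0$. Furthermore, $\int\omega(t,t_r)\,\pi(dr)\le\lambda+\int_0^1L$.*

*(c) If $u$ is bounded and $\mathbb R^n$-valued, $Du$ exists, and $\Phi\in C^2$, then almost everywhere*

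$$D\Phi(u)(t)=\nabla\Phi(u(t))\cdot Du(t)-\int\Big[\Phi(u(t_r))-\Phi(u(t))-\nabla\Phi(u(t))\cdot(u(t_r)-u(t))\Big]\pi(dr).$$

## 3 Prescribing the marginals

### 3.1 Constant marginals

**Theorem 3.1.** *Let $\lambda>0$ and let $O\subset\mathbb R^d$ be open and convex. Let $p$ be a continuous, strictly positive probability density on $O$ with finite mean $m$. Then (1.1) has a solution on $[0,\infty)$, conditionally tame in $O$, such that*

$$X_t\sim p(x)\,dx\qquad\text{for every }t\ge0 .$$

*The volatility $\sigma_t$ is a Borel function of $(t,(X_s)_{s\le t})$, and the paths are locally Hölder of every order less than $H$.*

### 3.2 Time-dependent marginals

Let $d=1$ and let $O$ be an open interval. Let $(p_t)_{t\in[0,T]}$ be probability densities on $O$ with common mean $m$, and define the out-of-the-money option price

$$U(t,x)=\int(y-x)^+p_t(y)\,dy-(m-x)^+ .$$

Near a finite endpoint of $O$, let $\varrho(x)$ be the distance to that endpoint. Near an infinite endpoint, let $\varrho(x)=|x-m|$.

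If $\lambda=0$, a *weight* is a continuous non-decreasing function $\ell\geq 0$ on $[0,T]$ that is positive on $(0,T]$. If $\lambda>0$, the only weight is $\ell\equiv1$.

**Theorem 3.2.** *Assume that $p$ and $U$ are continuous on $[0,T]\times O$, that $p>0$, and that the following conditions hold.*

*(i) Fractional Dupire condition. There is a function $A=\ell\tilde A$, with $\ell$ a weight and $\tilde A$ continuous and positive on $[0,T]\times O$, such that*

$$DU(t,x)+\lambda\int_x^\infty(y-m)\,p_t(y)\,dy=A(t,x).$$

*(ii) Tail bound. For some $C_0$, all $t$, and all $x$ outside a compact subset of $O$,*

$$\varrho\,|\partial_xU|+U\le C_0\,\varrho^2p,\qquad \lambda|x-m|\,U\le C_0\,\varrho A .$$

*Then (1.1) has a solution on $[0,T]$, conditionally tame in $O$, with $X_t\sim p_t(x)\,dx$ for every $t\in[0,T]$.*

Differentiating (i) twice in $x$ gives the time-fractional Fokker–Planck equation $Dp=\lambda\partial_x((x-m)p)+\partial_x^2A$. We only assert that (i) and (ii) are sufficient.

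**Corollary 3.3.** *Assume that $p$, $U$ and $\partial_tU$ are continuous and positive on $[0,T]\times O$, and that the first inequality in (ii) holds. Then, for every kernel satisfying Assumption 2.1, there is a continuous process $X_t=X_0+\int_0^tK(t-s)\sigma_s\,dW_s$ with marginals $(p_t)_{t\le T}$.*

### 3.3 What fake stationarity forces

**Proposition 3.4.** *Let $\lambda>0$.*

*(a) If a scalar solution has constant mean $m$ and constant finite variance $v$, then*

$$\mathbb E[\sigma_t^2]=2\lambda v\,\big(L_2*(RK_\lambda)\big)(t)\quad\text{for a.e. }t,$$

*where $L_2*K_\lambda^2=1$. Its autocovariance depends only on $(K,\lambda,v)$.*

*(b) The law of a scalar integrable solution of type II has connected support.*

*(c) Let $X^1,X^2$ be square integrable scalar solutions on the same filtered space, with kernels $K_1,K_2$ and positive rates $\lambda_1,\lambda_2$. Suppose that the covariance matrix of $(X^1_t,X^2_t)$ is constant, and that $\int_0^tK_2=o(\int_0^tK_1)$ as $t\to0$. Then $\mathrm{Cov}(X^1_t,X^2_t)=0$.*

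*Sketch of the proof of Theorems 3.1 and 3.2.* The prescribed laws are first approximated by the solution of a finite-state equation $Dq=qQ$. This $q$ is the mean of a Volterra process on a simplex. Strong resampling noise keeps that process near the vertices, so its barycentre, which solves (1.1), has law close to $q$. A random delay and a small independent perturbation improve the approximation enough for the error to be corrected by a second process of the same kind. Iterating, as in the proof of the open mapping theorem, gives a countable mixture with exact marginals.

The resampling step is inspired by the urn of Hammond and Sheffield [HS13], in which each new value copies a past one. Related Volterra processes of Jacobi and Wright–Fisher type appear in [ACPPS24, J23].

## 4 Examples: rough variance with exactly constant law

**Gamma marginals.** Take $O=(0,\infty)$ and a Gamma density. Theorem 3.1 gives a strictly positive process

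$$V_t=V_0+\int_0^tK(t-s)\lambda(m-V_s)\,ds+\int_0^tK(t-s)\,\varsigma_s\sqrt{V_s}\,dW_s$$

with the marginals of the stationary Heston variance. This is the equation of [G26] with constant initial curve and mean-reversion level, except that the stabilizer $\varsigma_s=\sigma_s/\sqrt{V_s}$ is now adapted. By Proposition 3.4(a), the two models have the same autocovariance when their means and variances agree. Unlike $V$, the rough Heston variance has an atom at zero [BJ26, FGW26].

**Several assets.** With a common kernel and rate, any continuous positive joint density on $(0,\infty)^d$ with finite mean can be maintained. With fractional kernels of different Hurst indices, as in [G26], Proposition 3.4(c) forbids any constant covariance matrix with a nonzero correlation. Product laws remain available, by taking independent coordinates.

**Marginals need not identify roughness.** The Black–Scholes marginals on $[t_0,t_0+T]$, with $t_0>0$, satisfy the assumptions of Corollary 3.3, the tail bound following from Mills' inequality. They are therefore the marginals of a driftless fractional Volterra process for every $H\in(0,\frac12)$.

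**Merton's problem.** Let $V$ be given by Theorem 3.1, let $r$ be a deterministic short rate, and let the market price of risk be $h(V_t)$ with $\int|h|^2p<\infty$. A square integrable strategy $\alpha$ has expected log-wealth

$$\log x_0+\int_0^Tr+\mathbb E\int_0^T\big(\alpha_t\cdot h(V_t)-\tfrac12|\alpha_t|^2\big)dt .$$

Pointwise maximization gives the value $\log x_0+\int_0^Tr+\frac T2\int|h|^2p$. Thus the optimal excess growth rate is independent of the horizon for every such $h$. In [G26] this is obtained for $h_i(x)=\theta_i\sqrt{x_i}$. The Riccati formulas of [G26] for power and exponential utility rely on the affine structure, and we do not extend them.

## 5 Proofs of the main results

By translation we assume $m=0$. The time set $\mathbb T$ is $[0,T]$, or $[0,\infty)$ provided $\lambda>0$. We fix a weight $\ell$.

### 5.1 Flows and blocks

**Definition 5.1.** A *flow* is a BUC function $p:\mathbb T\times\mathbb R^d\to\mathbb R$ with the following properties.

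1. All the $p_t$ vanish outside one compact set, $\int p_t$ is constant, and $\int xp_t=0$.
2. For $\varphi\in\mathcal C$, the *defect*
$$a_t[p](\varphi):=D\langle p,\varphi\rangle(t)+\lambda\langle p_t,x\cdot\nabla\varphi\rangle$$
exists and has a version equal to $\ell(t)$ times a BUC function on $\mathbb T\times\mathcal C$.

A flow is *admissible* if $p\ge0$ and $a[p]\ge0$ on $\mathcal C$. A *block* is a flow equal to a positive constant times the densities of a tame solution.

Flows form a vector space. The term $\langle p_t,x\cdot\nabla\varphi\rangle$ is automatically BUC on $\mathbb T\times\mathcal C$. Indeed, $\{p_t\}$ is relatively compact for the uniform norm, and gradients of converging convex functions converge almost everywhere.

The defect is linear in $\varphi$ and vanishes on affine functions. If $p$ vanishes outside a compact convex set $J$, the defect depends only on $\varphi|_J$. A convex Lipschitz function on $J$ has a convex extension to $\mathbb R^d$ with the same Lipschitz constant, and a $C^2$ function on $J$ is a difference of two such functions. Hence

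$$|D\langle p,\psi\rangle(t)|\le C\|\psi\|_{C^2(J)}, \tag{5.1}$$

and $D\langle p,\psi\rangle$ is uniformly continuous in $t$, uniformly over $\|\psi\|_{C^2(J)}\le1$.

We also use two standard bounds. If $\varphi\ge0$ is convex and $G$ is a neighbourhood of the compact set $J$, then

$$\mathrm{Lip}_J\varphi\le C\sup_G\varphi,\qquad \mathrm{Lip}_J\varphi\le C\int_G\varphi . \tag{5.2}$$

The second follows from the first, because $\varphi(x)$ is at most the average of $\varphi$ over any ball centred at $x$.

The core of the paper is the following approximation. It is two-sided for the density and one-sided for the defect.

**Proposition 5.2.** *Let $J,J'$ be compact convex sets with $0\in J\subset\operatorname{int}J'$. Let $p$ be an admissible flow vanishing outside $J$, and let $\varepsilon>0$. There is a block $b$, whose process stays in $J'$, such that*

$$|b-p|\le\varepsilon,\qquad a_t[b](\varphi)\le a_t[p](\varphi)+\varepsilon\,\ell(t)\quad\text{for all }t\in\mathbb T,\ \varphi\in\mathcal C .$$

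The proof occupies Sections 5.2–5.4. We take $\ell\equiv1$ until its last step, and write $a=a[p]$. Fix a polytope $\Delta$ with $J\subset\operatorname{int}\Delta$ and $\Delta\subset\operatorname{int}J'$. Let $\|\cdot\|_j$ be the $C^j$ norm on the centred ball of radius $2\max_{J'}|x|$.

### 5.2 Reduction to finitely many states

**Lemma 5.3.** *For every $\varepsilon>0$ there are a finite set $\mathcal X\subset\Delta$, a bounded continuous family of Markov generators $Q(t)$ on $\mathcal X$, and centred positive measures $q_t$ on $\mathcal X$ with constant mass $w\in(0,1+\int p_0]$, such that*

$$Dq=qQ,\qquad \sum_yQ(t)(x,y)\,y=-\lambda x,$$

*and, for every $\varphi\in C^3$ (respectively $C^1$ in the first inequality),*

$$|\langle q_t-p_t,\varphi\rangle|\le\varepsilon\|\varphi\|_1,\qquad \big|\langle q_tQ(t),\varphi\rangle+\lambda\langle q_t,x\cdot\nabla\varphi\rangle-a_t(\varphi)\big|\le\varepsilon\|\varphi\|_3 . \tag{5.3}$$

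**Proof.** We choose small parameters $\delta,\eta,\kappa,h\in(0,1)$, in this order.

*Step 1 (The measures).* Triangulate $\Delta$ with mesh at most $h$ and with $0$ as a vertex. Let $\mathcal X$ be the vertex set and $\mathcal If$ the piecewise affine interpolant of $f:\mathcal X\to\mathbb R$. Let $\vartheta$ be a smooth even probability density supported in the ball of radius $\eta$. Set $p^\eta_t=p_t\star\vartheta$, and define $q^1_t$ by

$$\langle q_t^1,f\rangle=\langle p^\eta_t,\mathcal If\rangle .$$

Since $0\in\operatorname{int}\Delta$, there is a centred probability on the extreme points of $\Delta$ that charges all of them. Average it with a centred probability of full support on $\mathcal X$, and call the result $\varpi$. The mass that $\varpi$ gives to each extreme point is bounded below independently of $h$.

Put $\beta\equiv\frac12$ if $\lambda>0$, and $\beta(t)=\frac12(1+k(t)/k(T))$ if $\lambda=0$. In both cases $c_0:=D\beta+\lambda\beta$ is a positive constant. Define

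$$q^0_t=(1-\beta(t))\,\delta_0+\beta(t)\,\varpi,\qquad q=q^1+\delta q^0 .$$

Then $q_t$ is centred, has constant mass, and satisfies $q_t\ge\delta\varpi/2$. By (5.1), $Dq$ is bounded and continuous, and

$$|\langle q_t-p_t,\varphi\rangle|\le C(\delta+\eta+h)\|\varphi\|_1,\qquad |D\langle q-p,\varphi\rangle|\le(C\delta+C\eta+C_\eta h)\|\varphi\|_3 .$$

These bounds give (5.3) once $Q$ has been constructed.

*Step 2 (The drift).* Let the mass $q^1_t(x)$ jump at rate $\lambda/\kappa$ to the vertices of a simplex containing $(1-\kappa)x$, with barycentric probabilities. Let the mass $\delta q^0_t(x)$ jump to $0$ at rate $\lambda$. Both moves have mean velocity $-\lambda x$. The part of $Dq$ that they leave unexplained is

$$v_t(f)=D\langle q^1,f\rangle(t)-\frac\lambda\kappa\big\langle q_t^1,(\mathcal If)((1-\kappa)\,\cdot)-f\big\rangle+\delta c_0\langle\varpi,f-f(0)\rangle .$$

We claim that $v_t(f)\ge0$ for every convex function $f$ on $\mathbb R^d$.

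As $v_t$ vanishes on affine functions, we may assume $f\ge0=f(0)$. Fix a compact convex neighbourhood $J_1\subset\operatorname{int}\Delta$ of $J$, take $\eta+2h$ smaller than the distance from $J$ to $\partial J_1$, and put $\Lambda=\mathrm{Lip}_{J_1}f$. The maximum of $f$ on $\Delta$ is attained at an extreme point, so (5.2) gives $\Lambda\le C\langle\varpi,f\rangle$.

Within distance $\eta+h$ of $J$ we have $|\mathcal If-f|\le\Lambda h$. Using (5.1), and then $a_t(f\star\vartheta)\ge0$, we obtain

$$D\langle q^1,f\rangle\ge D\langle p,f\star\vartheta\rangle-C_\eta\Lambda h\ge-\lambda\langle p^\eta_t,x\cdot\nabla f\rangle-\Lambda(C\eta+C_\eta h).$$

Next, $f((1-\kappa)x)-f(x)=-\int_0^\kappa x\cdot\nabla f((1-s)x)\,ds$ for almost every $x$. A change of variables and the smoothness of $p_t^\eta$ give

$$\Big|\frac1\kappa\big\langle q_t^1,(\mathcal If)((1-\kappa)\,\cdot)-f\big\rangle+\langle p^\eta_t,x\cdot\nabla f\rangle\Big|\le\Lambda\,(Ch/\kappa+C_\eta\kappa).$$

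Therefore

$$v_t(f)\ge\big(\delta c_0-C\eta-C_\eta(h+\kappa)-Ch/\kappa\big)\langle\varpi,f\rangle ,$$

which is nonnegative when the parameters are chosen in the stated order.

*Step 3 (The martingale jumps).* Consider the polyhedral cone

$$\mathcal V=\Big\{\sum_{x\ne y}F(x,y)(\delta_y-\delta_x):\ F\ge0,\ \sum_yF(x,y)(y-x)=0\ \text{ for all }x\in\mathcal X\Big\}.$$

By Farkas' lemma, a function in its dual cone has a supporting affine function at each point of $\mathcal X$. It is thus the restriction of a convex function, namely the maximum of these affine functions. Step 2 therefore gives $v_t\in\mathcal V$.

Testing against $|x|^2$ shows that $\mathcal V$ is pointed. Subdivide it into simplicial cones, choose a representing $F$ for a generator of each edge, and extend linearly. This gives a continuous, positively homogeneous selection $v\mapsto F$. Hence $v_t$ is represented by a bounded continuous $F_t$.

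For $x\neq y$, define $Q(t)(x,y)$ as the sum of $F_t(x,y)$ and the flux from $x$ to $y$ in Step 2, divided by $q_t(x)$. Choose the diagonal so that the rows sum to zero. This $Q$ has the required properties. ∎

### 5.3 Resampling and random delay

Let $X$ be a tame solution, and let $\tau$ be independent of it, with a smooth density $\rho$ supported in $[\theta,2\theta]$. The *delayed process* is

$$X^\tau_t=X_{(t-\tau)^+}+\big(R(t)-R((t-\tau)^+)\big)X_0 .$$

By (2.2), it is a tame solution driven by $M_{(t-\tau)^+}$, in the delayed filtration enlarged by $\tau$ at time $0$. It equals $R(t)X_0$ on $[0,\theta]$. We have

$$\mathbb E\varphi(X^\tau_t)=\int\rho(t-s)\,\mathbb E\varphi\big(X_{s^+}+(R(t)-R(s^+))X_0\big)\,ds. \tag{5.4}$$

Time enters this formula only through $\rho$ and $R(t)$. Consequently, with a constant depending on $\rho$ and on the bound of $X$,

$$|\mathbb E\varphi(X^\tau_t)-\mathbb E\varphi(X^\tau_s)|\le C\,\mathrm{Lip}(\varphi)\,\omega(t,s). \tag{5.5}$$

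**Lemma 5.4.** *For every $\varepsilon>0$ there are $w\in(0,1+\int p_0]$ and a centred delayed tame solution $Y^\tau$, staying within distance $\varepsilon$ of $\Delta$, with the following property. Put $u_\varphi(t)=w\,\mathbb E\varphi(Y^\tau_t)$. For every $\varphi\in C^3$ and every $t>0$ in $\mathbb T$,*

$$|u_\varphi(t)-\langle p_t,\varphi\rangle|\le\varepsilon\|\varphi\|_3 ,$$

*and, if $\varphi$ is convex,*

$$Du_\varphi(t)+\lambda u_{x\cdot\nabla\varphi}(t)\le a_t(\varphi)+\varepsilon\|\varphi\|_3 .$$

**Proof.** Apply Lemma 5.3 with $\varepsilon/3$. If $\mathbb T=[0,T]$, extend $Q$ constantly after $T$. We will choose $\theta$ small, and then a parameter $\gamma$ large. Constants may depend on $\mathcal X$ and $Q$.

*Step 1 (A process on the simplex).* Order $\mathcal X$ arbitrarily and consider the equation in $\mathbb R^{\mathcal X}$

$$P_t=P_0+\int_0^tK(t-s)\big(P_sQ(s)\,ds+dN_s\big),\qquad dN=\gamma\sum_{x<y}P(x)P(y)(\delta_x-\delta_y)\,dW^{xy}.$$

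Here the $W^{xy}$ are independent Brownian motions, and $P_0=\delta_x$ with probability $q_0(x)/w$.

Apply Theorem 2.3 after truncating each coordinate to $[0,1]$ in the coefficients. The solution is nonnegative and its total mass is constant. It therefore takes values in the simplex, and the truncation has no effect.

The barycentre $Y_t=\sum_yP_t(y)\,y$ is a centred tame solution with values in $\Delta$. The conditional means $q^x_t=\mathbb E[P_t\mid P_0=\delta_x]$ satisfy $Dq^x=q^xQ$. Uniqueness for linear Volterra equations gives $\sum_xq_0(x)q^x_t=q_t$.

*Step 2 (Concentration on the vertices).* We have $N=L*(P-P_0)-\int_0^\cdot P_sQ(s)\,ds$. Since $L$ is non-increasing, every bounded function $u$ satisfies

$$|L*u(t+1)-L*u(t)|\le2\|u\|_\infty\int_0^1L .$$

Thus $|N_{t+1}-N_t|\le C$, with $C$ independent of both $t$ and $\gamma$. Itô's isometry and the Cauchy–Schwarz inequality yield

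$$\sup_{t\ge0}\int_t^{t+1}\mathbb E\sum_{x\neq y}P_s(x)P_s(y)\,ds\le\frac C\gamma . \tag{5.6}$$

For a Lipschitz function $f$,

$$\Big|f(Y_s)-\sum_yP_s(y)f(y)\Big|\le C\,\mathrm{Lip}_\Delta f\sum_{x\ne y}P_s(x)P_s(y). \tag{5.7}$$

For a fixed value of $\tau$, set $e(t)=R(t)-R((t-\tau)^+)$ and

$$\bar u^{\tau}_\varphi(t)=\sum_{x,y}q_0(x)\,q^x_{(t-\tau)^+}(y)\,\varphi(y+e(t)x).$$

Let $\bar u_\varphi$ be its average over $\tau$. By (5.4),

$$u_\varphi(t)-\bar u_\varphi(t)=\int\rho(t-s)\,\Xi(R(t),s^+)\,ds,$$

where

$$\Xi(c,s)=w\,\mathbb E\Big[\varphi\big(Y_s+(c-R(s))Y_0\big)-\sum_yP_s(y)\,\varphi\big(y+(c-R(s))Y_0\big)\Big].$$

By (5.7), $|\Xi|+|\partial_c\Xi|$ is at most $C\|\varphi\|_2$ times the integrand in (5.6), uniformly in $c\in[0,1]$. For $|\Xi|$ alone, $\|\varphi\|_1$ suffices. The increments of $u_\varphi-\bar u_\varphi$ are therefore bounded by $C_\theta\gamma^{-1}\|\varphi\|_2\,\omega$. Lemma 2.4(b) gives

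$$|u_\varphi-\bar u_\varphi|\le\frac{C_\theta}\gamma\|\varphi\|_1,\qquad|D(u_\varphi-\bar u_\varphi)|\le\frac{C_\theta}\gamma\|\varphi\|_2 . \tag{5.8}$$

*Step 3 (Small delay).* In this step, $o(1)$ refers to $\theta\to0$ and is uniform in $t$ and $\tau$. No quantity here depends on $\gamma$. We have

$$|e|\le\lambda k(2\theta),\qquad De=-\lambda e-\lambda\mathbf 1_{t\le\tau}.$$

Apply Lemma 2.4(c) to $\bar u^\tau_\varphi$, viewed as a function of $e(t)$ and of the $q^x_{(t-\tau)^+}$. It is linear in the latter variables, so every second-order term contains an increment of $e$. By Lemma 2.4(a), the integral remainder is bounded by

$$C\|\varphi\|_2\int\bar k(r)\big(\bar k(r)\wedge k(2\theta)\big)\,\pi(dr)=o(1)\|\varphi\|_2 .$$

Hence, for almost every $t$,

$$D\bar u^\tau_\varphi(t)=\mathbf 1_{t>\tau}\langle q_{t-\tau}Q(t-\tau),\varphi\rangle-\lambda\mathbf 1_{t\le\tau}\langle q_0,x\cdot\nabla\varphi\rangle+o(1)\|\varphi\|_2 .$$

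We also have

$$\bar u^\tau_\psi(t)=\langle q_{(t-\tau)^+},\psi\rangle+o(1)\|\psi\|_1=\langle q_t,\psi\rangle+o(1)\|\psi\|_1 . \tag{5.9}$$

Take $\psi=x\cdot\nabla\varphi$, multiply by $\lambda$, and add. The leading terms on $\{t\le\tau\}$ cancel. By (5.3) and the uniform continuity of $a$,

$$\big|D\bar u^\tau_\varphi(t)+\lambda\bar u^\tau_{x\cdot\nabla\varphi}(t)-\mathbf 1_{t>\tau}\,a_t(\varphi)\big|\le\big(\varepsilon/3+o(1)\big)\|\varphi\|_3 .$$

For convex $\varphi$ we have $a_t(\varphi)\ge0$, so the indicator can be dropped in the upper bound. Average over $\tau$, choose $\theta$ small, and then choose $\gamma$ large in (5.8). This proves the second assertion for almost every $t$, and hence for every $t>0$ by continuity. The first assertion follows from (5.3), (5.8) and (5.9). ∎

### 5.4 Smoothing in space

We need a bounded solution whose densities stay smooth uniformly in time. Its construction is given in Appendix A.

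**Lemma 5.5.** *There is a centred delayed tame solution $Z$, with delay in $[1,2]$, whose densities are bounded in $C^3(\mathbb R^d)$ uniformly in $t\ge0$.*

**Proof of Proposition 5.2.** Fix a small $\eta>0$. Take $(w,Y^\tau)$ from Lemma 5.4, with an accuracy $\varepsilon_1$ to be chosen after $\eta$. Let $Z$ be independent of $Y^\tau$, and set

$$X=Y^\tau+\eta Z .$$

By linearity, $X$ is a centred tame solution. It stays in $J'$ when $\eta$ and $\varepsilon_1$ are small. Let $b_t$ be $w$ times the density of $X_t$, and let $z_t$ be the density of $\eta Z_t$.

*Step 1 ($b$ is a flow).* The densities $b_t$ are bounded in $C^3$. By independence, $X$ satisfies (5.5). These two facts imply that $b$ is BUC.

Let $\varphi\in\mathcal C$, $u(t)=\mathbb E\varphi(X_t)$ and $\theta_1=\theta\wedge1$. For $t\le\theta_1$ we have $u(t)=F(R(t))$, where $F(c)=\mathbb E\varphi(cX_0)$. As $X_0$ has a smooth density, $F,F',F''$ are continuous in $(c,\varphi)\in(0,\infty)\times\mathcal C$.

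The function $R$ is Lipschitz on $[\theta_1,\infty)$. Hence $u(t)-F(R(t\wedge\theta_1))$ and $R(t)-R(t\wedge\theta_1)$ are bounded and Lipschitz in $t$, uniformly in $\varphi$. It follows that

$$G_r(t,\varphi):=u(t)-u(t_r)-F'(R(t\wedge\theta_1))\,\big(R(t)-R(t_r)\big)$$

satisfies $|G_r|\le C\big((r\wedge1)+\bar k(r)^2\big)$. Each $G_r$ is uniformly continuous in $(t,\varphi)$. By Lemma 2.4(b),

$$Du(t)=-\lambda R(t)F'(R(t\wedge\theta_1))+\int G_r(t,\varphi)\,\pi(dr),$$

which is BUC by dominated convergence. So $b$ is a block.

*Step 2 (The density).* We have $b_t(x)=u_{z_t(x-\cdot)}(t)$. Lemma 5.4 gives $|b_t-p_t\star z_t|\le C_\eta\varepsilon_1$. Moreover, $p_t\star z_t\to p_t$ uniformly in $(t,x)$ as $\eta\to0$.

*Step 3 (The defect).* For $\varphi\in\mathcal C$, put $\varphi_t(y)=\mathbb E\varphi(y+\eta Z_t)$. This function is convex and 1-Lipschitz, and

$$\|\varphi_t\|_3\le C_\eta,\qquad|\varphi_t-\varphi|\le C\eta,\qquad|\varphi_t-\varphi_s|\le C\eta\,\omega(t,s).$$

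The last bound is (5.5) for $Z$. Now write

$$\langle b_t-b_{t_r},\varphi\rangle=\big(u_{\varphi_t}(t)-u_{\varphi_t}(t_r)\big)+w\,\mathbb E\big[(\varphi_t-\varphi_{t_r})(Y^\tau_{t_r})\big]$$

and integrate against $\pi(dr)$. By Lemma 2.4(b), the first term gives $Du_\psi(t)$ at $\psi=\varphi_t$, and the second contributes at most $C\eta$. Also, $\langle b_t,x\cdot\nabla\varphi\rangle=u_{x\cdot\nabla\varphi_t}(t)+O(\eta)$. Lemma 5.4 therefore gives, for $t>0$,

$$a_t[b](\varphi)\le a_t(\varphi_t)+C_\eta\varepsilon_1+C\eta .$$

By uniform continuity, $a_t(\varphi_t)\to a_t(\varphi)$ uniformly on $\mathbb T\times\mathcal C$ as $\eta\to0$. Choosing $\eta$ and then $\varepsilon_1$ proves both required bounds for $t>0$, and they extend to $t=0$ by continuity. This settles the case $\ell\equiv1$.

*Step 4 (General weight).* Now $\lambda=0$, $\mathbb T=[0,T]$ and $a=\ell\tilde a$, with $\tilde a\ge0$ BUC. The flow $p$ is also admissible for the weight $1$.

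Choose $t_1\in(0,T)$ so that $p$ and $\tilde a$ vary by at most $\varepsilon/2$ over time intervals of length $t_1$. Construct $X$ and $b$ as above, with accuracy $\varepsilon'=\frac\varepsilon2(1\wedge\ell(t_1))$. Since $\lambda=0$, the process $X_{(t-t_1)^+}$ is again a tame solution, and its weighted densities are within $\varepsilon$ of $p$. Its defect is

$$\mathbf 1_{t>t_1}\,a_{t-t_1}[b]\le\mathbf 1_{t>t_1}\big(\ell(t)\,\tilde a_{t-t_1}+\varepsilon'\big)\le a_t+\varepsilon\,\ell(t).$$

This defect vanishes for $t\le t_1+\theta_1$, because $X$ is constant on $[0,\theta_1]$. It is therefore $\ell$ times a BUC function. ∎

### 5.5 From approximate to exact marginals

**Proposition 5.6.** *Let $J_n$ be compact convex subsets of $O$ with $0\in\operatorname{int}J_1$ and $J_n\subset\operatorname{int}J_{n+1}$. Let $p^n$ be flows, with $p^n$ vanishing outside a compact subset of $\operatorname{int}J_n$. Assume that:*

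1. *$p^1$ and all the differences $p^{n+1}-p^n$ are admissible;*
2. *for some $c_n>0$ and all $t\in\mathbb T$, $\varphi\in\mathcal C$,*
$$p_t^{n+1}-p_t^n\ge c_n\ \text{ on }J_n,\qquad a_t[p^{n+1}-p^n](\varphi)\ge c_n\,\ell(t)\,[\varphi]_{J_n};$$
3. *for each $t$, $p_t^n$ converges in $L^1$ to a probability density $p_t$.*

*Then there is a solution on $\mathbb T$, conditionally tame in $O$, with marginals $(p_t)$.*

**Proof.** Choose $\varepsilon_n\in(0,c_n]$ with $\varepsilon_n\mathrm{Leb}(J_n)\to0$. We construct blocks $b^n$ with values in $J_n$ so that each residual

$$\tilde p^{\,n}=p^n-b^1-\dots-b^{n-1}$$

is admissible. This holds for $n=1$.

Suppose it holds for $n$. The flow $\tilde p^{\,n}$ vanishes outside a compact convex subset of $\operatorname{int}J_n$ containing $0$. Let $b^n$ be given by Proposition 5.2 for $\tilde p^{\,n}$, $J'=J_n$ and $\varepsilon=\varepsilon_n$.

The defect of $\tilde p^{\,n}-b^n$ depends only on $\varphi|_{J_n}$ and vanishes on affine functions. By extension and homogeneity, we get

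$$|\tilde p^{\,n}-b^n|\le\varepsilon_n\mathbf 1_{J_n},\qquad a_t[\tilde p^{\,n}-b^n](\varphi)\ge-\varepsilon_n\,\ell(t)\,[\varphi]_{J_n}.$$

Assumptions 1 and 2 now show that $\tilde p^{\,n+1}=(p^{n+1}-p^n)+(\tilde p^{\,n}-b^n)$ is admissible. This completes the induction.

For every $t$,

$$\Big\|p^n_t-\sum_{j\le n}b^j_t\Big\|_{L^1}\le\varepsilon_n\mathrm{Leb}(J_n)\to0 .$$

Hence $\sum_nb^n_t=p_t$, and the masses $w_n$ of the blocks sum to $1$. Draw an index $n$ at time $0$ with probability $w_n$, and run the tame solution of block $n$. The resulting process is a conditionally tame solution with marginals $(p_t)$. ∎

### 5.6 Proof of Theorem 3.1

The mean $0$ belongs to $O$, since $O$ is open and convex. Fix a continuous function $\psi:O\to\mathbb R^d$ with compact support such that $\int x_i\psi_j=\delta_{ij}$.

Choose compact convex sets $J_n\uparrow O$, $n\ge0$, with $J_n\subset\operatorname{int}J_{n+1}$ and $\{0\}\cup\operatorname{supp}\psi\subset J_0$. Take them large enough that

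$$|\psi|\int_{O\setminus J_{n-1}}|y|\,p(y)\,dy\le2^{-n-3}p\qquad(n\ge1).$$

Let $\chi_n$ be continuous, with $\mathbf 1_{J_{n-1}}\le\chi_n\le1$ and support in $\operatorname{int}J_n$. Define the time-independent flows

$$p^n=(1-2^{-n})\,(\chi_np-e_n\cdot\psi),\qquad e_n=\int x\,\chi_np .$$

They are centred, $p^1\ge0$, and $p^n\to p$ in $L^1$. The difference $p^{n+1}-p^n$ is nonnegative everywhere and at least $2^{-n-2}p$ on $J_n$. By continuity, it is bounded below by a positive constant on a neighbourhood of $J_n$.

Let $f\ge0$ be any time-independent flow, and let $\varphi$ be convex. Subtracting a supporting affine function, we may assume $\varphi\ge0=\varphi(0)$. Then $x\cdot\nabla\varphi\ge\varphi$, so

$$a[f](\varphi)=\lambda\langle f,x\cdot\nabla\varphi\rangle\ge\lambda\langle f,\varphi\rangle\ge0 .$$

Together with (5.2), this verifies the assumptions of Proposition 5.6 on $\mathbb T=[0,\infty)$. The assertions on $\sigma$ and on the regularity of the paths were explained after (2.2). ∎

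### 5.7 Proofs of Theorem 3.2 and Corollary 3.3

We have $\partial_x^2U=p-\delta_0$ and $\int_x^\infty yp_t(y)\,dy=U-x\,\partial_xU$. By Scheffé's lemma, $\partial_xU$ is jointly continuous away from $x=0$.

*Step 1 (Truncation).* Let $\chi\in C_c^\infty(O)$ be equal to $1$ near $0$ and satisfy $x\chi'\le0$. Define

$$p^\chi=\chi p+2\chi'\,\partial_xU+\chi''U .$$

Then $\partial_x^2(\chi U)=p^\chi-\delta_0$, so $p^\chi_t$ has mass $1$ and mean $0$. For $\varphi\in\mathcal C$,

$$\langle p^\chi_t,\varphi\rangle=\int\chi U\,\varphi''(dx),\qquad\langle p_t^\chi,x\varphi'\rangle=\int\big(\chi U-x\,\partial_x(\chi U)\big)\,\varphi''(dx).$$

Hence $p^\chi$ is a flow, with defect

$$a_t[p^\chi](\varphi)=\int A^\chi(t,x)\,\varphi''(dx),\qquad A^\chi=\chi A-\lambda x\chi'U\ge0 .$$

*Step 2 (Choice of the cutoff).* Fix a smooth non-increasing function $F$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and is convex on $\{F\le\frac12\}$.

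Near the right endpoint of $O$, put $y=\log\varrho$ if this endpoint is infinite and $y=-\log\varrho$ if it is finite. Then $y'=1/\varrho$, while $y''$ equals $-1/\varrho^2$ in the first case and $1/\varrho^2$ in the second. Take $\chi=F(\epsilon(y-y_0))$ with $y_0$ large. Then

$$p^\chi=Fp+\epsilon^2F''\,U/\varrho^2+\epsilon F'\,\big(2\,\partial_xU/\varrho+y''U\big).$$

The last term is nonnegative, because $F'\le0$, $\partial_xU\le0$, and $U\le\varrho|\partial_xU|$ at a finite endpoint. By (ii), the sum of the first two terms is nonnegative for small $\epsilon$, since $F''<0$ only where $F\ge\frac12$. The left endpoint is symmetric.

Using (ii) again, we obtain the following. For every small $\epsilon$ and every compact subset of $O$, there is a cutoff $\chi$ equal to $1$ near that set such that

$$0\le p^\chi\le(1+C\epsilon)\,p,\qquad0\le A^\chi\le(1+C\epsilon)\,A .$$

*Step 3 (Conclusion).* Choose inductively such cutoffs $\chi_n$, with parameters $\epsilon_n$, and compact intervals $J_n\uparrow O$. We require that $\operatorname{supp}\chi_n\subset\operatorname{int}J_n$, that $\chi_{n+1}=1$ near $J_n$, and that

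$$(1-2^{-n})(1+C\epsilon_n)<1-2^{-n-1}.$$

Set $p^n=(1-2^{-n})p^{\chi_n}$ and $A^n=(1-2^{-n})A^{\chi_n}$. The differences $p^{n+1}-p^n$ and $A^{n+1}-A^n$ are nonnegative. On $J_n$ they dominate positive multiples of $p$ and $A$ respectively. Moreover, $\varphi''(J_n)\ge[\varphi]_{J_n}$ and $p^n_t\uparrow p_t$. Proposition 5.6 applies and proves Theorem 3.2.

For Corollary 3.3, take $\lambda=0$ and $\ell(t)=\int_0^tL$. Then $A=DU=L*\partial_tU$. The ratio $A/\ell$ is a weighted average of $\partial_tU$ over $[0,t]$, so it extends to a continuous positive function on $[0,T]\times O$. Thus (i) holds. ∎

### 5.8 Proof of Proposition 3.4

(a) Apply Itô's isometry conditionally on $\mathcal F_0$ in (2.2), and take expectations. This gives

$$v(1-R^2)=K_\lambda^2*\mathbb E[\sigma^2].$$

The kernel $K_\lambda^2$ is completely monotone, locally integrable and unbounded, so $L_2$ exists by [GLS90, Theorem 5.5.4]. Convolve with $L_2$ and differentiate, using $(1-R^2)'=2\lambda RK_\lambda$. This gives the stated formula. For $s\le t$, the same isometry gives

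$$\mathrm{Cov}(X_s,X_t)=vR(s)R(t)+\int_0^sK_\lambda(s-u)K_\lambda(t-u)\,\mathbb E[\sigma_u^2]\,du .$$

(b) Suppose that $c$ lies in a gap of the support, with mass on both sides. Almost surely, $X_t$ lies in the support at all rational times, and hence at all times. By continuity, $\{X_t>c\}=\{X_0>c\}$ a.s. Using the equality of the laws and then (2.2),

$$\mathbb E[X_0\mathbf 1_{X_0>c}]=\mathbb E[X_t\mathbf 1_{X_0>c}]=R(t)\,\mathbb E[X_0\mathbf 1_{X_0>c}].$$

Since $R(t)<1$ for $t>0$, we get $\mathbb E[X_0\mid X_0>c]=0$. Likewise $\mathbb E[X_0\mid X_0<c]=0$, which is impossible.

(c) Let $(c_{ij})$ be the covariance matrix. By (2.2), the vector $(X^i_t-R_i(t)X^i_0)_{i=1,2}$ has covariance matrix $\big(c_{ij}(1-R_i(t)R_j(t))\big)$. Therefore

$$c_{12}^2\,(1-R_1R_2)^2\le c_{11}c_{22}\,(1-R_1^2)(1-R_2^2).$$

As $t\to0$, we have $1-R_i(t)\sim\lambda_ik_i(t)$, where $k_i(t)=\int_0^tK_i$. Divide by $k_1(t)^2$ and let $t\to0$. This gives $c_{12}^2\lambda_1^2\le0$. ∎

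## A Supplementary proofs

### A.1 Proof of Lemma 2.4

By Fubini's theorem, $\int(r\wedge1)\,\pi(dr)=\int_0^1L$. Since $L$ is non-increasing, $L(r)k(r)\le(L*K)(r)=1$. Thus

$$\int\bar k^2\,d\pi=\int_{\{k<1\}}2kKL\,dr\le2 .$$

(a) The first claim follows from the monotonicity of $K$, and the second from a change of variables.

(b) If $u$ is locally absolutely continuous, then $K*(L*u')=u-u(0)$. Fubini's theorem gives

$$(L*u')(t)=\int\big(u(t)-u(t_r)\big)\,\pi(dr) \tag{A.1}$$

whenever $(L*|u'|)(t)<\infty$. For $u=R$ and $t>0$, this reads $\int|R(t)-R(t_r)|\,\pi(dr)=\lambda R(t)$. The bound on $\int\omega\,d\pi$ and the formula for $Du$ follow. For $t\ge t_0>0$ we have $\omega(t,t_r)\le C_{t_0}(r\wedge1)$, so dominated convergence gives the continuity.

(c) Work on a bounded interval. If $u$ is Lipschitz, the identity follows from (A.1) applied to $u$ and to $\Phi(u)$.

In general, approximate $g=Du$, boundedly and almost everywhere, by smooth functions $g_n$ vanishing near $0$. Then $u_n=u(0)+K*g_n$ is smooth and converges uniformly to $u$. By (a), the integrands in the formula for $u_n$ are dominated by $C\bar k(r)^2$. Convolve that formula with $K$ and pass to the limit. Since $u$ is bounded, the right-hand side of the limiting identity is bounded on the whole time set. ∎

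### A.2 Proof of Lemma 5.5

Let $\sigma(s)=\min(1,2(1-|s|))$ on $[-1,1]$. Theorem 2.3, applied to the pair $(\frac{1+S}2,\frac{1-S}2)$, gives a scalar tame solution

$$S_t=\int_0^tK_\lambda(t-s)\,\sigma(S_s)\,dW_s\in[-1,1].$$

We claim that

$$\mathbb P(|S_t|\le r)\le C\sqrt r\qquad\text{for }t\ge1,\ 0<r\le\tfrac14 . \tag{A.2}$$

By (2.1) and the Burkholder–Davis–Gundy inequality, $\mathbb E|S_t-S_s|^n\le C_n|t-s|^{nH}$ for all $n\ge2$ and $|t-s|\le1$. Kolmogorov's criterion with $n$ large gives, uniformly in $t\ge1$,

$$\mathbb P\Big(\sup_{s\in[t-r,t]}|S_s-S_t|>\tfrac14\Big)\le Cr .$$

Outside this event, $|S_t|\le r$ implies $\sigma(S_s)=1$ on $[t-r,t]$. By locality of the stochastic integral, $S_t$ then coincides with

$$\int_0^{t-r}K_\lambda(t-s)\,\sigma(S_s)\,dW_s+\int_{t-r}^tK_\lambda(t-s)\,dW_s .$$

The second term is Gaussian, independent of the first, and has variance at least $rK_\lambda(1)^2$. The sum therefore lies in $[-r,r]$ with probability at most $C\sqrt r$. This proves (A.2).

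Let $n=2d+7$. Take independent copies $S^1,\dots,S^n$ of $S$. Independently of them, take independent $\mathcal F_0$-measurable vectors $\zeta_0,\dots,\zeta_n$ with a smooth, even, compactly supported density on $\mathbb R^d$. Then $R(t)\zeta_0+\sum_j\zeta_jS^j_t$ is a centred tame solution. Delaying it by an independent $\tau\in[1,2]$ gives

$$Z_t=R(t)\,\zeta_0+\sum_{j=1}^n\zeta_j\,S^j_{(t-\tau)^+}.$$

Let $c_t\le1$ be the largest of $R(t)$ and the $|S^j_{(t-\tau)^+}|$. Conditionally on $\tau$ and the $S^j$, the density of $Z_t$ has $C^3$ norm at most $Cc_t^{-d-3}$.

For $t\le3$ we have $c_t\ge R(3)>0$. For $t\ge3$, (A.2) gives $\mathbb P(c_t\le r)\le Cr^{n/2}$, and $n/2>d+3$. Hence $\sup_t\mathbb E[c_t^{-d-3}]<\infty$, which proves the lemma. ∎
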